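# Multiscale SVD under Nonlinear Distortion: Sharp Thresholds, Spirals and Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often passed through a nonlinear, almost isometric map before their local covariances are computed. We ask how much distortion $\epsilon$ the multiscale singular values of a $k$-dimensional plane can withstand. If neighborhoods are chosen before the map is applied, the threshold is $1/\log k$ for maps into $\mathbb R^k$, and $1/\log^2k$ in arbitrary codimension. In this setting we find the worst-case loss and gain of singular values at every index, with sharp constants as $\epsilon\to0$. If neighborhoods are chosen after the map is applied, the thresholds become $1/\sqrt k$ and $1/(\sqrt k\log k)$. As an application, we locate the distortion at which the largest spectral gap stops revealing the intrinsic dimension.

## 1 Introduction

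Little, Maggioni and Rosasco [1] read the intrinsic dimension of a measure from its covariances in balls $B_z(r)$. For a flat $k$-dimensional measure, these have $k$ eigenvalues equal to $r^2/(k+2)$, and the others vanish.

Sections 5.4 and 6 of [1] propose to run this analysis after a bi-Lipschitz map of small distortion $\epsilon$, such as a heat kernel chart [2]. The supporting estimate, Lemma 1 of [1], says that a *linear* map of this kind moves each eigenvalue by at most $4\epsilon r^2$. But the charts are nonlinear, and the estimate says nothing about the gap unless $\epsilon\lesssim1/k$. **How much nonlinear distortion do the multiscale singular values actually tolerate?**

The answer depends on the codimension, and on when the ball is drawn. The spectrum is asymptotically unchanged by every map into $\mathbb R^D$ of distortion $\epsilon$ if and only if $\epsilon$ is of smaller order than the following:

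| | $D=k$ | $D$ arbitrary |
|---|---|---|
| ball drawn before the map | $1/\log k$ | $1/\log^2k$ |
| ball drawn after the map | $1/\sqrt k$ | $1/(\sqrt k\log k)$ |

For the first row we prove more:

(i) A single explicit angle $\theta_m$ determines how far $m$ singular values can be lowered, and how large $m$ new ones can be made.

(ii) The worst-case fraction of singular values that are destroyed or created is exponentially small in $1/\sqrt\epsilon$, with an explicit rate.

## 2 Multiscale SVD and Changes of Coordinates

### 2.1 Distances and covariances

The estimate of [1] extends to nonlinear maps. The covariance of $n$ points has the same nonzero eigenvalues as the doubly centered matrix with entries $-|x_i-x_j|^2/2n$. For points in a ball of radius $r$, a relative change $\epsilon$ in squared distances therefore moves the eigenvalues by at most $2\epsilon r^2$.

For general point sets this order is optimal. Take the points $\pm re_i$, $1\le i\le k$, with $k$ even. Append the coordinate $r\sqrt{\epsilon/2}$ for half of the indices $i$, and its negative for the other half. This creates an eigenvalue $\epsilon r^2/2$, while the original ones are $r^2/k$. Any improvement on $1/k$ must therefore use more about the measure than its covariance.

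### 2.2 Example: the logarithmic spiral

Let $\xi=1.1996\ldots$ be the positive solution of $\xi\tanh\xi=1$. It maximizes $\tau^2/\cosh^2\tau$, and the maximum is $\xi^2-1$.

**Lemma 1.** *Suppose $|\vartheta(s)-\vartheta(t)|\le\beta|\log(s/t)|$ for $s,t>0$, and let $c(y)=ye^{i\vartheta(|y|)}$ for $y\in\mathbb R$. Then*
$$1-(\xi^2-1)\beta^2\le\frac{|c(y)-c(y')|^2}{(y-y')^2}\le1+\beta^2 .$$

*Proof.* The numerator equals $(y-y')^2+2yy'(1-\cos\Delta\vartheta)$. If $|y'/y|=e^{2\tau}$, then $2(1-\cos\Delta\vartheta)\le4\beta^2\tau^2$. The denominator is $4|yy'|\sinh^2\tau$ for equal signs and $4|yy'|\cosh^2\tau$ for opposite signs. ∎

In a ball of radius $\sqrt k$, a typical coordinate has size $1$. Between these two scales, a spiral of distortion about $\beta^2$ turns through the angle $\frac\beta2\log k$. We shall use it to turn a coordinate, where the mass lies, into directions that are too diffuse for the covariance to detect.

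## 3 Setting and Main Results

### 3.1 Notation

The letter $C$ denotes universal constants. The singular values of a random vector are the square roots of its covariance eigenvalues, listed in decreasing order and padded with zeros. For a vector, $\mathrm{Var}$ is the trace of the covariance.

In Theorem 1 and Propositions 1, 2 and 4, $o(1)$ tends to zero with $\epsilon$, *uniformly in all other parameters*, including $k$ and $D$.

### 3.2 Problem Setting

The data measure is Lebesgue measure on $\mathbb R^k$, and $\Phi:\mathbb R^k\to\mathbb R^D$ is the change of coordinates. By translation and scaling we take
$$z=0,\qquad\Phi(0)=0,\qquad r=\rho:=\sqrt{k+2}.$$
Let $X$ be uniform on $B_0(\rho)$, so that $\mathrm{cov}(X)=I_k$. Let $\tilde X$ be uniform on $\Omega=\{x:|\Phi(x)|\le\rho\}$.

We write $s_i$ and $\tilde s_i$ for the singular values of $\Phi(X)$ and $\Phi(\tilde X)$. The $s_i$ correspond to Lemma 1 of [1]. The $\tilde s_i$ are the multiscale singular values of the image measure. For an isometry, both equal $\mathbf 1_{i\le k}$.

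### 3.3 Assumptions

We assume that $0<\epsilon\le1/2$ and that $\Phi$ has *distortion* $\epsilon$:
$$(1-\epsilon)|x-y|^2\le|\Phi(x)-\Phi(y)|^2\le(1+\epsilon)|x-y|^2\qquad(x,y\in\mathbb R^k).\tag{3.1}$$
We consider two classes of maps, each with its own rate $\gamma$:

**Case I.** $D=k$, and $\gamma=\epsilon$.

**Case II.** $D$ is arbitrary, and $\gamma=\sqrt{2\epsilon}/\xi$.

### 3.4 Main results

For $1\le m\le k$, put
$$\theta_m=\min\Big\{\frac\pi2,\ \frac\gamma2\log\frac km\Big\}.$$

**Theorem 1 (Ball drawn before the map).** *We have $s_1^2\le(1+\epsilon)\frac{k+2}{k+1}$. In both cases,*
$$\inf_\Phi s_{k+1-m}=\cos\theta_m+o(1),$$
*and in Case II,*
$$\sup_\Phi s_{k+m}=\frac{\sin\theta_m}{\sqrt2}+o(1).$$
*In Case II, both values are already achieved, up to $o(1)$, with $D=2k$.*

Taking $m=1$ gives the first row of the table.

**Theorem 2 (Ball drawn after the map).** *Let $k\to\infty$ and $\epsilon=\epsilon_k$. Put $\eta_k=\epsilon\sqrt k$ in Case I and $\eta_k=\epsilon\sqrt k\log k$ in Case II. Then*
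$$\sup_\Phi\max_i|\tilde s_i-\mathbf 1_{i\le k}|\to0\quad\text{if and only if}\quad\eta_k\to0 .$$
*If $\eta_k\to\infty$, then $\inf_\Phi\tilde s_k\to0$. In Case II, the counterexamples need only $D=k+1$.*

#### 3.4.1 Technical Results

For a unit vector $e$ and $t>0$, define the chord
$$u_t(x,e)=\frac{\Phi(x+te)-\Phi(x)}t .$$
The constants in Theorem 1 come from the rate at which chords can turn.

**Proposition 1.** *The angle between $u_s(x,e)$ and $u_t(x,e)$ is at most $\gamma|\log(t/s)|+o(1)$.*

**Proposition 2.** *In both cases $s_{k+1-m}\ge\cos\theta_m-o(1)$. In Case II, $s_{k+m}\le2^{-1/2}\sin\theta_m+o(1)$.*

**Proposition 3.** *If $\eta_k\to0$, then $\tilde s_1,\tilde s_k\to1$ and $\tilde s_{k+1}\to0$, uniformly in $\Phi$.*

These are proved in Appendices 8, 9 and 10.

*Proof of Theorem 1.* The bound on $s_1$ is the Poincaré inequality (11.1). Proposition 2 gives the other bounds, and Proposition 4 below attains them. ∎

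*Proof of Theorem 2.* Proposition 3 gives sufficiency. If $\eta_k$ is bounded below along a subsequence, apply Proposition 5 below with a small fixed $a$. If $\eta_k\to\infty$, apply it with arbitrarily large $a$. ∎

## 4 The extremal maps

### 4.1 The case of a ball drawn before the map

**Proposition 4.** *Let $0\le\theta\le\theta_m$. In Case II there are maps into $\mathbb R^{2k}$ that make either or both of the following changes to the flat spectrum, and no others, up to $o(1)$:*

*(a) $m$ of the values $1$ are replaced by $\cos\theta$;*

*(b) $m$ values $2^{-1/2}\sin\theta$ are added, together with one value that is no larger.*

*In Case I there is a map with $s_{k+1-m}\le\cos\theta+o(1)$. For $m=1$ it satisfies $s_{k-1}\ge1-o(1)$.*

*Proof.* Let $b=\lfloor k/(2m+1)\rfloor$. If $b\le\epsilon^{-10}$, then $\theta_m=o(1)$ and an isometry works. Otherwise set $T_0=1/\epsilon$ and $T=\epsilon^3\sqrt b$.

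Since $\gamma\log(T/T_0)\ge\theta_m-o(1)$, there is a smooth nonincreasing function $\vartheta$ with $|t\vartheta'(t)|\le\gamma$, which equals a constant $\vartheta_0=\theta-o(1)$ on $[0,T_0]$ and vanishes on $[T,\infty)$. We act separately on disjoint blocks of $b$ coordinates and leave the remaining coordinates fixed.

**(a) Lowering.** On each of $m$ blocks, write a point as $(y,z)\in\mathbb R\times\mathbb R^{b-1}$ and apply
$$(y,z)\mapsto\big(y\cos\vartheta,\ y\sin\vartheta\;n(z),\ z\big),\qquad n(z)=\frac{(z,\epsilon\sqrt b)}{\sqrt{|z|^2+\epsilon^2b}},$$
where $\vartheta=\vartheta(|y|)$. With $c$ as in Lemma 1, the squared distance between two images is
$$|c(y)-c(y')|^2+|z-z'|^2+yy'\sin\vartheta(|y|)\sin\vartheta(|y'|)\,|n(z)-n(z')|^2 .$$
The map $n$ is $(\epsilon\sqrt b)^{-1}$-Lipschitz, so the last term has absolute value at most $\epsilon^4|z-z'|^2$.

By sign symmetry, the vector $(y\cos\vartheta,y\sin\vartheta\,n)$ is uncorrelated with all other output coordinates, and $\mathbb E[y^2nn^T]$ is diagonal. Its first $b-1$ entries are at most $1/(b-1)$. Its last entry is at most $\epsilon^2b\,\mathbb E[y^2/|z|^2]=\epsilon^2b/(b-3)$. Also $y\cos\vartheta=y\cos\theta+o(1)$ in $L^2$. This vector therefore has one singular value $\cos\theta+o(1)$, and its others are $o(1)$.

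**(b) Adding.** On each of $m+1$ other blocks, write $x=(\sqrt b+y)\omega$ with $|\omega|=1$, and apply
$$x\mapsto\big((\sqrt b+y\cos\vartheta)\,\omega,\ y\sin\vartheta\big).$$
In the identity
$$|R\omega-R'\omega'|^2=(R-R')^2+RR'|\omega-\omega'|^2,\tag{4.1}$$
this replaces the first term by $|c(y)-c(y')|^2$ and multiplies the second by $1+O(\epsilon^3)$. By symmetry, the first $b$ outputs have covariance $(1+o(1))I_b$ and are uncorrelated with everything else.

The new coordinates $w_j=y_j\sin\vartheta(|y_j|)$ are exchangeable. Their covariance thus has the eigenvalue $\frac12\mathbb E(w_1-w_2)^2$ with multiplicity $m$. By Appendix 11, $\mathbb Ey_j^4\le C$, so $w_j=y_j\sin\theta+o(1)$ in $L^2$. The function $(y_1-y_2)^2$ is homogeneous of degree two, so it has the same mean as under the standard Gaussian law. That mean is $2\,\mathrm{Var}(\chi_b)=1+o(1)$. The eigenvalue is therefore $\frac12\sin^2\theta+o(1)$.

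The remaining eigenvalue is the variance of $\sum_jw_j/\sqrt{m+1}$. This function is even and has mean squared gradient $\sin^2\theta+o(1)$. Hence (11.2) bounds its variance by $\frac12\sin^2\theta+o(1)$.

In (a) and (b), all ratios of squared distances lie in the interval of Lemma 1 with $\beta=\gamma$. This interval has length $2\epsilon$ and midpoint at least $1$. Rescaling by $1+O(\epsilon)$ gives (3.1).

**Case I.** At a cost of $o(1)$ in $\vartheta_0$, require $|t\vartheta'|\le\epsilon-C_0\epsilon^2$ for a large constant $C_0$. On each of $m$ blocks, with coordinates $(y,z)$, put
$$h(z)=\epsilon\sqrt{\tfrac2{b-1}}\sum_j\sin(z_j/\epsilon),\qquad N=\frac{\nabla h}{|\nabla h|},\qquad w=y+\frac{ih}{|\nabla h|}.$$
Let $\chi\in[0,1]$ be a fixed smooth function of $|\nabla h|$, equal to $0$ below $1/3$ and to $1$ above $1/2$. Apply
$$(y,z)\mapsto(y+\mathrm{Re}\,\zeta,\ z+N\,\mathrm{Im}\,\zeta),\qquad\zeta=(e^{i\chi\vartheta(|w|)}-1)w,$$
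with $\zeta=0$ where $\chi=0$.

Only points with $|w|\le T$ move, and $T\|\nabla^2h\|\le2\epsilon^2$. Treating $N$, $\chi$ and $|\nabla h|$ as constants therefore changes the Jacobian by $O(\epsilon^2)$ in operator norm. What remains is the Jacobian of a planar spiral on the span of $N$ and the $y$-axis, and the identity on the complement. This is a rotation composed with a shear of size at most $\epsilon-C_0\epsilon^2$. Hence the squared singular values of the full Jacobian lie in $[1-\epsilon,1+\epsilon]$. The map is a proper local diffeomorphism of $\mathbb R^b$, so it is a global diffeomorphism, and (3.1) follows.

Sign symmetry gives $\mathbb Eh^2\le2\epsilon^2$. Each $z_j$ has a bounded unimodal density, so $|\mathbb E\cos(\lambda z_j)|\le C/\lambda$. Together with (11.1), this shows that
$$|\nabla h|^2=1+o(1),\qquad\langle\nabla h,v\rangle=o(1)$$
in $L^2$, uniformly over unit vectors $v$.

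The first output of each block is consequently $y\cos\theta+o(1)$ in $L^2$. These $m$ outputs are uncorrelated, since each is odd in its own block. This bounds $s_{k+1-m}$. For $m=1$, we also have $\langle N,v\rangle\,\mathrm{Im}\,\zeta=o(1)$ in $L^2$. The other $k-1$ outputs then have covariance $I+o(1)$, which bounds $s_{k-1}$. ∎

### 4.2 The case of a ball drawn after the map

Here a small crease in $\partial\Omega$ is enough to redistribute the mass. Let $V(a)$ be the variance of the density proportional to $e^{-t^2/2-a|t|}$. Then $V(a)<1$ for $a>0$, and $V(a)\to0$ as $a\to\infty$.

**Proposition 5.** *Fix $a>0$. For large $k$ there are maps into $\mathbb R^k$ of distortion $Ca/\sqrt k$, and maps into $\mathbb R^{k+1}$ of distortion $Ca/(\sqrt k\log k)$, with $\limsup_k\tilde s_k^2\le V(a)$.*

*Proof.* Write $t=x_1$. Let $S(t)$ be the volume of the section of $\Omega$ at height $t$, divided by that of the central section of $B_0(\rho)$. In both constructions we check that
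$$\Omega\subset B_0(\rho),\qquad S(t)\to e^{-t^2/2-a|t|}.\tag{4.2}$$
The inclusion gives $S(t)\le e^{-t^2/4}$ for large $k$, so dominated convergence yields $\mathbb E\tilde X_1^2\to V(a)$.

For $D=k$, take $\Phi(x)=x+(a/\rho)|t|\,x/|x|$. The perturbation is $2a/\rho$-Lipschitz, and $|\Phi(x)|=|x|+a|t|/\rho$ gives (4.2). The first output is $(1+o(1))t$, which proves the claim.

For $D=k+1$, put
$$\beta^2=\frac{4a}{\sqrt k\log k},\qquad T_0=k^{1/4},\qquad\vartheta(s)=\beta\log^+\frac{\rho/2}{\max(s,T_0)},\qquad\vartheta_0=\vartheta(0).$$
Then $\vartheta_0\to0$ and $\rho\beta\sin\vartheta_0\to a$. Write $x=(t,(\rho+y)\omega)$ with $|\omega|=1$, and define
$$h=\min\{|t|,(T_0-|y|)_+\},\qquad\zeta=c(y)-i\beta e^{i\vartheta_0}h,$$
$$\Phi(x)=\big(t,\ (\rho+\mathrm{Re}\,\zeta)\,\omega,\ \mathrm{Im}\,\zeta\big).$$

Consider two points of the $(t,y)$-plane at distance $d$. In the expansion of $|\Delta\zeta|^2$, the cross term vanishes unless one point has $|y|\le T_0$ and the other has $|y'|>T_0$. In that case $|y'|\le T_0+d$, and the cross term is bounded by
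$$2\beta^2\min(T_0,d)\,|y'|\log(|y'|/T_0)\le4\beta^2d^2 .$$
Moreover $|\mathrm{Re}\,\zeta-y|\le C\beta^2\rho$, and $\zeta=y$ for $|y|\ge\rho/2$. By Lemma 1 and (4.1), $\Phi$ has distortion $C\beta^2$.

Next,
$$|\Phi(x)|^2-\rho^2=t^2+y^2+2\rho y\cos\vartheta(|y|)+2\rho\beta h\sin\vartheta_0+\beta^2h^2 .$$
On $\Omega$ this forces $y\le0$, and then $|x|\le|\Phi(x)|$. For fixed $t$, the sign changes only at $y=-(t^2/2+a|t|+o(1))/\rho$. This proves (4.2).

Finally, $\Omega$ fills a fraction of $B_0(\rho)$ that is bounded below, so $\mathbb Ey^2=O_a(1/k)$. Hence $|\mathrm{Im}\,\zeta|\le|y|+\beta|t|$ tends to zero in $L^2$. The first and last output coordinates span a plane on which the covariance is at most $V(a)+o(1)$. Since $D=k+1$, this bounds $\tilde s_k^2$. ∎

## 5 Consequences for estimating intrinsic dimension

The guarantees of [1] identify $k$ as the position of the largest gap $\Delta_i=s_i^2-s_{i+1}^2$.

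**Corollary 1.** *Let $k\to\infty$. In Case I suppose $\epsilon\log k\to c$, and put $c_*=\pi/2$. In Case II suppose $\epsilon\log^2k\to c$, and put*
$$c_*=2\xi^2\arcsin^2\sqrt{2/5}=1.349\ldots$$
*If $c<c_*$, then for large $k$ the largest gap is $\Delta_k$ for every $\Phi$. If $c>c_*$, then for large $k$ this fails for some $\Phi$.*

*Proof.* In Case II, up to $o(1)$, Theorem 1 gives $\Delta_k\ge1-\frac32\sin^2\theta_1$ and $\Delta_i\le\sin^2\theta_1$ for $i\ne k$. So $\Delta_k$ is largest when $\lim\sin^2\theta_1<2/5$, that is, when $c<c_*$.

If $c>c_*$, use (a) and (b) of Proposition 4 together, with $m=1$ and $\sin^2\theta$ slightly above $2/5$. Then $\Delta_{k-1}>\Delta_k$.

In Case I we have $s_{k+1}=0$, and the same argument compares $\cos^2\theta_1$ with $\sin^2\theta_1$. ∎

Beyond these thresholds, counting the large singular values still has very small relative error.

**Corollary 2.** *Let $\hat k=\#\{i:s_i>1/2\}$. As $\epsilon\to0$,*
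$$\sup_{k,\Phi}\frac{|\hat k-k|}k=\begin{cases}\exp\big(-(2\pi/3+o(1))/\epsilon\big)&\text{in Case I},\\[2pt]\exp\big(-(\pi\xi+o(1))/\sqrt{8\epsilon}\big)&\text{in Case II}.\end{cases}$$

*Proof.* By Theorem 1, an undercount of $m$ becomes possible at $\theta_m=\pi/3+o(1)$. In Case II, an overcount of $m$ becomes possible at $\theta_m=\pi/4+o(1)$. Solve for $m/k$. ∎

## 6 Extensions

Several questions are not settled here.

(i) We treat population covariances of a flat, noiseless measure. We have not combined the results with the sampling and noise analysis of [1].

(ii) We do not know the sharp constants in Theorem 1 for all $k<D<2k$.

(iii) Our examples are worst cases under (3.1). Heat kernel charts have further regularity and may behave better.

## 7 Overview of previous work on almost isometric maps

John [3] proved that maps of small strain are close to rigid motions, and that their derivatives have small mean oscillation. Kalton [4] showed that, for $D=k$, the uniform distance to a rigid motion on the unit ball is at most $C\epsilon(1+\log k)$. The spiral examples of Matoušková [5] show that this distance admits no dimension-free bound tending to zero with $\epsilon$. The idea of accumulating a rotation over $\log k$ scales comes from these works, which are the closest to ours.

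Their estimates do not give our thresholds, because singular values are smaller than the radius by a factor $\sqrt k$. Kalton's theorem and Weyl's inequality yield only $|s_i-1|\le C\epsilon\sqrt k\log k$ for $i\le k$. The same loss of scale affects the Wasserstein perturbation bounds used for local PCA in [6]. Eftekhari and Wakin [7] study the effect of bi-Lipschitz maps on dimension, volume and reach. We know of no earlier determination of any entry in the table.

For planar maps, the sharp turning rate is due to Gutlyanskii and Martio [8]. Case I of Proposition 1 is a small-distortion version with errors independent of the dimension. Case II starts from the classical fact that an almost straight curve has a tangent of small mean oscillation. Lemma 3 below is a weak form of Kalton's theorem that almost linear functionals on Hilbert space are close to linear ones [9]. Step 3 of Appendix 10 follows Maurey's derivation of concentration from the Prékopa–Leindler inequality [10].

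## 8 Appendix: Proof of Proposition 1

### 8.1 Preliminary estimates

**Lemma 2.** *Let points $x_i,y_j$ lie in a set of diameter $d$, and let $\sum a_i=\sum b_j=0$. Then*
$$\Big|\Big\langle\sum a_i\Phi(x_i),\sum b_j\Phi(y_j)\Big\rangle-\Big\langle\sum a_ix_i,\sum b_jy_j\Big\rangle\Big|\le\frac\epsilon2d^2\|a\|_1\|b\|_1.\tag{8.1}$$
*If also $\sum a_ix_i=0$, then*
$$\Big|\sum a_i\Phi(x_i)\Big|\le C\gamma d\|a\|_1.\tag{8.2}$$

*Proof.* The identity $\langle\sum a_ix_i,\sum b_jy_j\rangle=-\frac12\sum a_ib_j|x_i-y_j|^2$ gives (8.1). Taking the two sums equal gives (8.2) in Case II.

In Case I, the image of $\Phi$ is closed, and it is open by invariance of domain. So $\Phi$ is onto. For a unit vector $v$, choose $y$ with $\Phi(y)-\Phi(x_1)=dv$. Then $|y-x_1|\le2d$, and (8.1) applied against this difference gives (8.2). ∎

Applying (8.2) to a parallelogram, and then to successive dyadic scales, gives
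$$|u_t(x,e)-u_t(y,e)|\le C\gamma\quad\text{if }|x-y|\le2t,\tag{8.3}$$
$$|u_s(x,e)-u_t(x,e)|\le C\gamma\big(1+|\log(t/s)|\big).\tag{8.4}$$

### 8.2 Arbitrary codimension

Let $f(t)=\Phi(x+te)$. On any interval, the mean of $|f'|^2$ is at most $1+\epsilon$, and the mean of $f'$ has squared norm at least $1-\epsilon$. So $f'$ has variance at most $2\epsilon$ on every interval. The same holds for its even part $\varphi$.

Let $a=e^{-2\xi}$ and $J=[-a,1]$. The variance of $\log|\tau|$ on $J$ is
$$1+\frac{a\log^2a}{(1+a)^2}=1+\frac{\xi^2}{\cosh^2\xi}=\xi^2 .$$
Let $\ell(\tau)$ be $\log|\tau|$ minus its mean on $J$. On $(0,1)$ define
$$\kappa(\tau)=\frac{1+\mathbf 1_{\tau<a}}{1+a}\,\ell(\tau),\qquad\psi(\tau)=-\frac1\tau\int_0^\tau\kappa .$$
Then $\psi\in L^2$, $\psi(1)=0$, and $\int_0^1\psi=\int_0^1\kappa\log\tau=\xi^2$.

Set $M(t)=\xi^{-2}\int_0^1\varphi(t\tau)\psi(\tau)\,d\tau$. The variance bound and (8.2) give $M(t)=u_t(x,e)+O(\sqrt\epsilon)$. Substituting $\sigma=t\tau$ and differentiating, we find
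$$tM'(t)=\xi^{-2}\int_0^1\varphi(t\tau)\kappa(\tau)\,d\tau=\frac{\xi^{-2}}{|J|}\int_J\varphi(t\tau)\ell(\tau)\,d\tau .$$
By Cauchy–Schwarz, $|tM'(t)|\le\sqrt{2\epsilon}/\xi=\gamma$.

Since $|M|\ge1-C\sqrt\epsilon$, the angle is at most $(1+C\sqrt\epsilon)\gamma|\log(t/s)|+C\sqrt\epsilon$. We may assume $\gamma|\log(t/s)|\le\pi$, and the claim follows.

### 8.3 Codimension zero

For $k=1$ the angle is zero, so let $k\ge2$ and $K=\epsilon^{-1/8}$. It suffices to bound the angle by $\epsilon(\log K+C)$ when $t/s=K$. Indeed, we can chain such steps and treat the last, incomplete step by (8.4).

Normalize $x=0$ and $s=1$. Choose orthonormal $v_1,v_2$, with $v_1$ in the direction of $\Phi(e)$, whose span contains $\Phi(Ke)$. Applying (8.1) to $\Phi^{-1}(v_2)$, we find a unit vector $e'\perp e$ with $\Phi(e')=v_2+O(\epsilon)$. After an orthogonal change of the target, $v_1=e$ and $v_2=e'$. Identify their span with $\mathbb C$.

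Let $L$ be the linear map on this plane that agrees with $\Phi$ at $Ke$ and $Ke'$. By Lemma 2, $L^TL=I+O(\epsilon)$, and $|\Phi-L|\le C\epsilon K$ on the disc of radius $K$. Evaluating at $e$ and $e'$ gives $L=I+O(\epsilon K)$. Thus $f=\Phi-\mathrm{id}$ is $O(\epsilon K^2)$ on the disc, and (3.1) yields
$$2|\langle f(y)-f(y'),y-y'\rangle|\le\epsilon|y-y'|^2+C\epsilon^{3/2}.\tag{8.5}$$

Let $\beta(r)$ be the mean of $r^{-2}\langle f(y),iy\rangle$ over $|y|=r$. Put $y'=e^{\tau\pm i\tau}y$, average the inner product in (8.5) over this circle, and subtract the results for the two signs. The radial components of $f$ cancel. For $1\le r\le e^{-\tau}K$ we obtain
$$|\beta(e^\tau r)-\beta(r)|\sin\tau\le\epsilon(\cosh\tau-\cos\tau)+C\epsilon^{3/2}.$$
Choose $\tau$ of order $\epsilon^{1/8}$, with $(\log K)/\tau$ an integer. Each step costs at most $\epsilon\tau(1+C\epsilon^{1/4})$. Since $\beta(1)=O(\epsilon)$ by (8.2), we get $|\beta(K)|\le\epsilon(\log K+C)$.

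Finally, $L^TL=I+O(\epsilon)$ implies
$$\beta(K)=\tfrac12\big(\langle Le,e'\rangle-\langle Le',e\rangle\big)+O(\epsilon)=\langle Le,e'\rangle+O(\epsilon).$$
The angle we seek is $|\langle Le,e'\rangle|+O(\epsilon)$. ∎

## 9 Appendix: Proof of Proposition 2

Put $A=\mathbb E[\Phi(X)X^T]$ and $F(e)=u_\rho(0,e)$.

### 9.1 The lower bound

Linear regression on $X$ gives $\mathrm{cov}(\Phi(X))\succeq AA^T$. Let $E$ be spanned by the last $m$ right singular vectors of $A$. Then $\|A|_E\|\le s_{k+1-m}$.

We first show that $F$ is nearly linear on the unit sphere of $E$. Expand $F(e)=F_0+Be+F_2(e)$, where $F_2$ contains the spherical harmonics of degree at least two. By (3.1), the variance of $F$ is at least $1-\epsilon$, and its Dirichlet energy is at most $(1+\epsilon)(m-1)$. For $m\ge2$, the eigenvalues in Appendix 11 give
$$\mathbb E|Be|^2+\mathbb E|F_2|^2\ge1-\epsilon,\qquad\mathbb E|Be|^2+2\,\mathbb E|F_2|^2\le1+\epsilon .$$
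Also $|F_0|\le C\gamma$, by (8.2) applied to $F(e)+F(-e)$. Hence
$$\mathbb E|F(e)-Be|^2\le C\epsilon,\qquad\|B\|_{HS}^2\le(1+\epsilon)m .$$
Both bounds also hold for $m=1$, where $F_2=0$.

Write $X=Z+Re$, where $Z\perp E$ and $e$ is a unit vector in $E$. Then $e$ is uniform and independent of $(Z,R)$, and $\mathbb ER^2=m$. Therefore
$$\mathrm{tr}(B^TA|_E)=\mathbb E\langle\Phi(X)-\Phi(Z),RBe\rangle=\mathbb E\big[R^2\langle u_R(Z,e),F(e)\rangle\big]+O(m\sqrt\epsilon).$$

We may assume $\theta_m<\pi/2$. By Proposition 1 and (8.3), the angle between $u_R(Z,e)$ and $F(e)$ is at most $\theta_m+\gamma\log^+(\sqrt m/R)+o(1)$. Since $R^2\log^+(\sqrt m/R)\le m$, the trace is at least $m(\cos\theta_m-o(1))$. By Cauchy–Schwarz it is at most $m\sqrt{1+\epsilon}\,s_{k+1-m}$. This proves the lower bound.

### 9.2 The upper bound

We cannot apply (11.2) to $\Phi$ directly, because its chords may keep turning at arbitrarily small scales. We first regularize it at a scale slightly below $\sqrt m$.

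**Lemma 3.** *Let $|v|=1$, $d>0$, and let $w$ maximize $\langle\Phi(x+w),v\rangle-|w|^2/2d$. Then $|w|\le3d$, and for every unit vector $e$,*
$$|\langle w/d,e\rangle-\langle u_d(x,e),v\rangle|\le C\epsilon^{1/4}.$$

*Proof.* Comparison with $w=0$ gives the first claim. For $|\tau|\le1$, (8.2) gives
$$\Phi(x+w+\tau de)-\Phi(x+w)=\tau d\,u_d(x,e)+O(d\sqrt\epsilon).$$
By maximality, the inner product of the left side with $v$ is at most $\tau\langle w,e\rangle+\tau^2d/2$. Take $\tau=\pm\epsilon^{1/4}$. ∎

We may assume $D\ge k+m$. The span of the top $k+m$ covariance eigenvectors contains an $m$-dimensional subspace $H$ orthogonal to the range of $A$. The map $g=P_H\Phi$ is uncorrelated with $X$. Its $L^2$ distance from the affine maps is therefore at least $\sqrt m\,s_{k+m}$.

Let $G$ be a standard Gaussian vector in $H$, let $\delta=\epsilon^{1/4}$, and define
$$Q(x,G)=\max_w\Big\{\langle\Phi(x+w),G\rangle-\frac{|w|^2}{2\delta}\Big\},\qquad\bar g(x)=\mathbb E_G[G\,Q(x,G)].$$
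The function $Q$ is convex in $G$ and Lipschitz in $x$. Wherever the gradients exist, $\nabla_GQ=g(x+w)$ and $\nabla_xQ=w/\delta$ for any maximizer $w$. Gaussian integration by parts gives $\bar g(x)=\mathbb E_G\,g(x+w)$, so
$$|\bar g-g|\le C\delta\sqrt m.\tag{9.1}$$

Fix $G$, and put $v=G/|G|$ and $d=\delta|G|$. By Lemma 3, the component of $\nabla_xQ/|G|$ along any unit vector $e$ is $\langle u_d(x,e),v\rangle+o(1)$. Lemma 3 at the origin and at scale $\rho$ also provides a unit vector $e_v$ such that $\langle F(e),v\rangle=o(1)$ for all unit $e\perp e_v$. We treat the two components of $\nabla_xQ$ separately.

*Orthogonal to $e_v$.* For $|x|\le\rho$ and $e\perp e_v$, Proposition 1 and (8.3) give
$$|\langle u_d(x,e),v\rangle|\le\sin\theta_m+\gamma\big|\log(|G|/\sqrt m)\big|+o(1).$$

*Along $e_v$.* By (8.4), $\langle u_d(x,e_v),v\rangle$ is within $o(1)$ of $\langle u_{d/\delta^2}(x,e_v),v\rangle$. The latter is $C\delta/|G|$-Lipschitz in $x$. By (11.1), its standard deviation is at most $C\delta/|G|$.

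Together these show that
$$\sqrt{\mathrm{Var}_X\nabla_xQ(X,G)}\le|G|\Big(\sin\theta_m+\gamma\big|\log(|G|/\sqrt m)\big|+o(1)\Big)+C\delta .$$
We have $\mathbb E[|G|^2\log^2(|G|/\sqrt m)]\le Cm$. The coordinates of $G$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathbb E\|\nabla\bar g-\mathbb E\nabla\bar g\|_{HS}^2\le\mathbb E_G\mathrm{Var}_X\nabla_xQ\le m(\sin\theta_m+o(1))^2 .$$
Subtract from $\bar g$ the linear map with Jacobian $\mathbb E\nabla\bar g$, and apply (11.2) to each coordinate. With (9.1), this yields $s_{k+m}\le2^{-1/2}\sin\theta_m+o(1)$. ∎

## 10 Appendix: Proof of Proposition 3

Here $o(1)$ refers to $k\to\infty$ and is uniform in $\Phi$. Note that $\gamma\log k\to0$ and $\epsilon\rho\to0$. All points lie in $B_0(2\rho)$. Put
$$U(x)=\tfrac12\big(|\Phi(x)|^2-|x|^2\big)=O(\epsilon k),\qquad\Lambda(d)=\log(20\rho/d).$$
The function $U$ need not be small. The proof rests on the smallness of its second differences.

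**Step 1: differences of $U$.** By (8.3) and (8.4), $|u_d(x,e)-F(e)|\le C\gamma\Lambda(d)$. Hence
$$|\Phi(x+de)-\Phi(x)-dF(e)|\le o(1)(d+1/\rho).\tag{10.1}$$
By (8.1), $\langle F(e),\Phi(x)\rangle=\langle e,x\rangle+O(\epsilon\rho)$. It follows that
$$|U(x)-U(y)|\le o(1)(1+\rho|x-y|).\tag{10.2}$$

We claim that also
$$|U(x+w)+U(x-w)-2U(x)|\le o(1)(1+|w|).\tag{10.3}$$
Let $d=|w|$ and $n=\Phi(x+w)+\Phi(x-w)-2\Phi(x)$. The second difference is $\langle n,\Phi(x)\rangle+O(\epsilon d^2)$, and $|n|\le C\gamma d$. In Case I it is therefore $O(\epsilon\rho d)$, as required.

In Case II, for $x\ne0$, write $\Phi(x)=-|x|\,u_{|x|}(x,e)$ with $e=-x/|x|$. By (8.1), $|\langle n,u_d(x,e)\rangle|\le C\epsilon d$. By (8.4),
$$|\langle n,\Phi(x)\rangle|\le C\epsilon d|x|\big(1+|\log(|x|/d)|\big)\le C\epsilon\rho\,d\,\Lambda(d)\le C\eta_k(1+d).$$
This proves (10.3).

**Step 2: reduction to the sphere.** The boundary of $\Omega$ lies within $\epsilon\rho$ of the sphere of radius $\rho$. Let $|\omega|=1$ and $0<d=|r-\rho|\le\epsilon\rho$, and let $u=(\Phi(r\omega)-\Phi(\rho\omega))/(r-\rho)$. Both $u$ and $F(\omega)$ have squared norm $1+O(\epsilon)$, and they differ by at most $C\gamma\Lambda(d)$. So $\langle u,F(\omega)\rangle=1+O(\epsilon+\gamma^2\Lambda(d)^2)$, which gives
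$$|U(r\omega)-U(\rho\omega)|\le C\epsilon k\big(\epsilon+\gamma^2\log^2(1/\epsilon)\big)=o(1).$$
In the last step we used $\epsilon\log(1/\epsilon)\le\epsilon\log k+1/k$.

The section of $\Omega$ by the ray through $\omega$ thus lies between two intervals $[0,R_\pm]$, where $R_\pm^2=\rho^2-2U(\rho\omega)\pm o(1)$. Since $\epsilon^2k\to0$, we have $R_\pm^k=\rho^ke^{-U(\rho\omega)+o(1)}$.

Let $\nu$ be the probability measure on the sphere with density proportional to $e^{-U}$. We have shown that $\rho\tilde X/|\tilde X|$ has density $1+o(1)$ with respect to $\nu$. Its $L^2$ distance from $\tilde X$ is $O(\epsilon\rho+1/\rho)=o(1)$. It therefore suffices to treat $\Phi(Y)$ with $Y\sim\nu$.

**Step 3: an upper bound on variances.** Let $x,y$ lie on the sphere at geodesic distance $d$. A geodesic midpoint $p$ is within $d^2/8\rho$ of $(x+y)/2$. By (10.2) and (10.3),
$$U(p)\le\tfrac12\big(U(x)+U(y)\big)+o(1)(1+d^2).$$
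Let $h$ be $1$-Lipschitz and fix $\lambda>0$. We may apply (11.3) with $f_\pm=e^{\pm\lambda h-U}$ and $f=e^{\lambda^2/2+o(1)-U}$. This gives
$$1+\lambda^2\,\mathrm{Var}_\nu h\le\mathbb E_\nu e^{\lambda h}\;\mathbb E_\nu e^{-\lambda h}\le e^{\lambda^2+o(1)} .$$
Letting $k\to\infty$ and then $\lambda\to0$, we get $\mathrm{Var}_\nu h\le1+o(1)$. In particular, $\tilde s_1\le1+o(1)$.

If instead $|h(x)-h(y)|\le\delta(1+|x-y|)$, then $h$ is within $\delta$ of the $\delta$-Lipschitz function $\inf_y\{h(y)+\delta|x-y|\}$. Hence
$$\mathrm{Var}_\nu h\le C\delta^2.\tag{10.4}$$

**Step 4: a lower bound for linear functions.** Fix a unit vector $e$, write $Y=te+\sqrt{\rho^2-t^2}\,\omega$, and condition on $\omega$. The density $q(t)$ is proportional to $(1-t^2/\rho^2)^{(k-3)/2}e^{-U}$. Since $U=o(\sqrt k)$, it gives mass $1-o(1)$ to $|t|\le k^{1/3}$. On that range, for fixed $s>0$, (10.2) and (10.3) yield
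$$\sqrt{q(t+s)q(t-s)}=q(t)\,e^{-s^2/2+o(1)} .$$
So the translates $q_\pm=q(\cdot\mp s)$ satisfy $\int(\sqrt{q_+}-\sqrt{q_-})^2\le s^2+o(1)$. If $q$ has mean $\bar t$ and variance $\sigma^2$, Cauchy–Schwarz gives
$$4s^2=\Big(\int(t-\bar t)(q_+-q_-)\Big)^2\le4(\sigma^2+s^2)(s^2+o(1)).$$
Let $k\to\infty$ and then $s\to0$. Averaging over $\omega$, we conclude that $\mathrm{Var}_\nu\langle Y,e\rangle\ge1-o(1)$.

**Step 5: conclusion.** For a unit vector $v$, Lemma 3 gives a vector $b$ with $\langle F(e),v\rangle=\langle b,e\rangle+o(1)$ for all unit $e$. By (10.1) and (10.4),
$$\mathrm{Var}_\nu\big(\langle\Phi(Y),v\rangle-\langle Y,b\rangle\big)=o(1).\tag{10.5}$$
The vectors $v$ for which $\langle\Phi(Y),v\rangle$ is uncorrelated with $Y$ form a subspace of codimension at most $k$. On it, (10.5) forces the variance to be $o(1)$. Hence $\tilde s_{k+1}=o(1)$.

Conversely, for any unit vector $b$, (8.1) shows that (10.5) holds with $v=F(b)$. By Step 4, every linear function $\phi$ then satisfies
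$$|\mathrm{Cov}_\nu(\phi,\Phi)|\ge(1-o(1))\sqrt{\mathrm{Var}_\nu\phi}.$$
These functions form a $k$-dimensional space, so $\tilde s_k\ge1-o(1)$. ∎

## 11 Appendix: Results on spheres and balls

On the sphere of radius $R$ in $\mathbb R^n$, harmonics of degree $j$ have Laplace eigenvalue $j(j+n-2)/R^2$. The vector $X$ has the law of the first $k$ coordinates of a uniform point on the sphere of radius $\rho$ in $\mathbb R^{k+2}$. Taking $j=1$ and $j=2$, we obtain for Lipschitz $h$
$$\mathrm{Var}\,h(X)\le\frac{k+2}{k+1}\,\mathbb E|\nabla h(X)|^2,\tag{11.1}$$
$$\min_{\ell\text{ affine}}\mathbb E\big(h(X)-\ell(X)\big)^2\le\tfrac12\,\mathbb E|\nabla h(X)|^2.\tag{11.2}$$
Lévy's concentration inequality also gives $\mathbb E(h-\mathbb Eh)^4\le C$ for $1$-Lipschitz $h$.

We use the Riemannian Prékopa–Leindler inequality [11] in the following form. Let a compact connected Riemannian manifold have Ricci curvature at least $\kappa$, and let $f,f_\pm\ge0$. Suppose that
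$$f(p)\ge e^{-\kappa d(x,y)^2/8}\sqrt{f_+(x)f_-(y)}$$
whenever $p$ is a midpoint of $x$ and $y$. Then
$$\Big(\int f\Big)^2\ge\int f_+\int f_-.\tag{11.3}$$
For the sphere of radius $\rho$ in $\mathbb R^k$, we have $\kappa=(k-2)/(k+2)$.
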